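# Dynamic Regret for Self-concordant Functions without Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regret of self-concordant losses can be bounded by the squared path-length of their minimizers in the local norm. This guarantee involves no condition number, but the known algorithm evaluates and inverts Hessians in every round. We determine, up to logarithmic factors, how many gradients per round are needed when Hessians are unavailable. The answer is governed by the *curvature drift* $\nu$, a trace-norm bound on the relative change between consecutive Hessians. In dimension $d\ge\nu$, the threshold is $\widetilde\Theta(1+\nu)$ for randomized learners and $\widetilde\Theta(1+\sqrt{d\nu})$ for deterministic learners. Above the threshold, the guarantee of the Newton method is recovered with absolute constants. Below it, the regret can be infinite although the path-length is bounded. When the minimizers and Hessians move at inverse polylogarithmic speed, a single gradient at the played point suffices, with a polylogarithmic loss in the regret.

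**Keywords:** Dynamic regret, Quasi-Newton method, Query complexity

## 1 Introduction

In online convex optimization, a learner commits to a point $x_t\in\mathbb R^d$ and then suffers a convex loss $f_t(x_t)$. When the losses change over time, a natural performance measure is the dynamic regret against their minimizers $x_t^*$:
$$R_T^*=\sum_{t=1}^T \big(f_t(x_t)-f_t(x_t^*)\big).$$

Zhang et al. (2017) asked what a learner gains from several gradient queries per round. For strongly convex and smooth losses, they bounded $R_T^*$ by the squared path-length of the minimizers, using a number of queries proportional to the condition number. One query was later shown to suffice if the coefficient may be polynomial in the condition number (Chang and Shahrampour, 2021). Either way, the learner pays for ill-conditioning.

The exception is the theorem of Zhang et al. for self-concordant losses. Let $H_t=\nabla^2f_t(x_t^*)$ and $\|h\|_t=\sqrt{h^\top H_th}$, and define
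$$\delta_t=\|x_t^*-x_{t-1}^*\|_t,\qquad \mathcal P_T^*=\sum_t\delta_t,\qquad \mathcal S_T^*=\sum_t\delta_t^2 .$$
If $\delta_t\le1/12$, repeated damped Newton steps from a warm start give
$$R_T^*=O\big(\min(\mathcal P_T^*,\mathcal S_T^*)+1\big).\tag{1}$$
This bound is affine invariant and its constants are absolute. However, the learner needs Hessians.

We ask how many gradients per round are needed for (1). Finite differences recover a Hessian from $d+1$ gradients. A quasi-Newton method might use far fewer by carrying a curvature estimate between rounds. The obstacle is that curvature can change unnoticed in directions the learner has not examined, and the minimizer can then move in exactly those directions.

The relevant regularity turns out to be
$$\nu_t=\rho(H_{t-1},H_t),\qquad\text{where}\quad \rho(G,H)=\sum_{i=1}^d\big|\ln\lambda_i(G^{-1}H)\big| .\tag{2}$$
Suppose $\nu_t\le\nu\le d$ for all $t$, and let $\widetilde O$ hide powers of $\ln(dT)$. Our results are as follows.

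- A randomized quasi-Newton method attains (1) with $\widetilde O(1+\nu)$ gradients in every round and $O(d^2)$ arithmetic operations per gradient. With fewer than $c\nu$ gradients per round, every learner can be forced to suffer infinite regret.
- For deterministic learners the threshold is $\widetilde\Theta(1+\sqrt{d\nu})$. For $\nu=1$, randomization thus reduces the budget from about $\sqrt d$ to polylogarithmic.
- If $\delta_t$ and $\nu_t$ are inverse polylogarithmic, the standard feedback $\nabla f_t(x_t)$ alone yields $R_T^*=\widetilde O(\mathcal S_T^*)+O(1)$.

No condition number appears in these bounds, even inside a logarithm.

**Application to Statistical Learning and Path Following.** When $f_t$ is a least-squares loss over a sliding window, each round changes the Hessian by a matrix of rank two, and $\nu$ is typically $O(1)$. Polylogarithmically many gradients then do the work of a Hessian, however the features are scaled. For short steps along the central path of a logarithmic barrier, $\nu=O(\sqrt d)$. Example 1 gives both calculations.

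## 2 Related Work

Dynamic regret goes back to Zinkevich (2003). Mokhtari et al. (2016) bounded it by the path-length for strongly convex and smooth losses. Zhang et al. (2017) introduced the squared path-length, and Zhao and Zhang (2021) added a function-variation bound for their algorithm. Hadiji et al. (2024) obtain squared path-length bounds for any contractive update. The gradient methods in these works all pay for the condition number $\kappa$. In infinite dimension, Madden et al. (2021) show that a tracking error of $\Omega(\sqrt\kappa)$ times the drift is unavoidable for methods that stay in the span of their gradients.

The closest algorithmic work concerns preconditioning. Dunagan and Harvey (2007) improve a preconditioner by a rank-one update whenever an iterative solver stalls, and measure progress by a spectral potential. Vladu (2023) extends this to slowly changing Hessians and obtains an interior point method that uses only gradients. His bound concerns the total number of queries and is stated for well-conditioned problems. We take the idea of rank-one corrections with a spectral potential from these papers. Theorem 4 below shows that no deterministic rule can achieve our budget in every round.

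Greedy quasi-Newton methods (Rodomanov and Nesterov, 2021) and online curvature learning (Jiang et al., 2023) treat a fixed objective. Dynamic trace estimation (Dharangutte and Musco, 2021) tracks one scalar function of a changing matrix.

Our analysis borrows several further ideas. Lemma 8 is a matrix analogue of the greedy strategy for cup games (Dietz and Sleator, 1987). Lemma 9 is the usual analysis of the power method with a random start (Kuczyński and Woźniakowski, 1992). The proof of Theorem 6 adapts the coupling that Jin et al. (2017) use to escape saddle points. The lower bounds use the conditioning property of Wishart matrices exploited by Braverman et al. (2020) and the resisting oracle of Nemirovski and Yudin (1983).

## 3 Online Learning without Hessians

We first describe the setting. We then treat randomized learners, deterministic learners, and learners with one gradient per round.

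### 3.1 Self-concordant Functions with Drifting Curvature

A convex $C^3$ function on an open convex set is *self-concordant* if it tends to infinity at the boundary and $|D^3f(x)[h,h,h]|\le2(h^\top\nabla^2f(x)h)^{3/2}$ for all $x$ and $h$.

**Assumption 1.** The learner knows $T$, a number $\nu\in(0,d]$, and a warm start $(x_0^*,H_0)$ with $H_0\succ0$. For each $t=1,\dots,T$:

1. $f_t$ is self-concordant, has positive definite Hessians, and attains its minimum at $x_t^*$;
2. $\delta_t\le1/12$;
3. $\nu_t\le\nu$.

The first two conditions are those of Zhang et al. (2017), and the warm start replaces their special first round. The sums $\mathcal P_T^*$ and $\mathcal S_T^*$ run over $t=1,\dots,T$. The function $\rho$ is a metric on positive definite matrices (Bhatia, 2007, Section 6.4).

**Example 1.** The drift is often much smaller than $d$.

1. For sliding-window least squares, $H_t=H_{t-1}+aa^\top-bb^\top$. If the leverage scores $\tau_a,\tau_b$ of $a,b$ in $H_{t-1}+aa^\top$ are at most $1/2$, then $\nu_t\le-\ln(1-\tau_a)-\ln(1-\tau_b)\le2(\tau_a+\tau_b)$.
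2. For $f_t(x)=c_t^\top x-\sum_i\ln(b_i-a_i^\top x)$, the Hessian $H(x)$ satisfies $\|H^{-1/2}DH[h]H^{-1/2}\|_F\le2\sqrt{h^\top Hh}$. Integrating between consecutive minimizers gives $\nu_t\le3\sqrt d\,\delta_t$.

In round $t$ the learner submits $x_t$ and then makes at most $K$ adaptive gradient queries to $f_t$. A decision outside the domain of $f_t$ has infinite loss. Gradients and arithmetic are exact. The lower bounds also hold when queries return function values.

Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and
$$\ell=\lceil\ln(8dT)\rceil,\qquad \epsilon=\frac1{40\ell},\qquad \eta=\frac{\epsilon}{1000}.$$

### 3.2 Randomized Learners

The learner keeps an invertible matrix $Q$, aiming at $Q^\top H_tQ\approx I$. For unit vectors $v,w$, a *correction* is the update
$$Q\leftarrow Q\exp(-\eta\,vw^\top).$$
This is a rank-one change and costs $O(d^2)$ operations.

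The vectors come from a routine $\mathrm{Power}(x,Q)$, which uses the finite difference
$$\widehat E(v)=\tau^{-1}Q^\top\big(\nabla f_t(x+\tau Qv)-\nabla f_t(x)\big)-v .$$
It draws $v_0$ uniformly from the unit sphere. For $j=0,\dots,n-1$ it sets $r_j=\|\widehat E(v_j)\|$ and $v_{j+1}=\widehat E(v_j)/r_j$, with $v_{j+1}=v_j$ if $r_j=0$. It returns $(v_j,v_{j+1},r_j)$ for an index maximizing $r_j$. The parameters are
$$W=\Big\lceil\frac{100(1+\nu)}{\eta}\Big\rceil,\quad p=\frac1{2WT^2},\quad n=\Big\lceil\frac5\eta\ln\frac{\sqrt d}{p}\Big\rceil,\quad \zeta=\frac{\eta p}{4\sqrt d},\quad \tau=\frac{\zeta e^{-11(1+\nu)}}{400}.$$

> **Algorithm 1: Online Multiple Quasi-Newton Update (OMQN)**
>
> Set $x_1=x_0^*$ and $Q=H_0^{-1/2}$. For $t=1,\dots,T$:
>
> 1. Submit $x_t$.
> 2. *Repair.* Set $\widetilde Q=Q$. At most $W$ times, compute $(v,w,r)=\mathrm{Power}(x_t,\widetilde Q)$, leave the loop if $r\le0.4$, and otherwise correct $\widetilde Q$ with $(v,w)$.
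> 3. *Descent.* From $x_t$, take $\lceil6(\nu+\ln(200/\zeta))\rceil$ steps $x\leftarrow x-\frac12\widetilde Q\widetilde Q^\top\nabla f_t(x)$. Call the result $x_{t+1}$.
> 4. *Maintenance.* Exactly $W$ times, compute $(v,w,r)=\mathrm{Power}(x_{t+1},Q)$ and correct $Q$ with $(v,w)$.

Maintenance runs even when $Q$ is already accurate. Otherwise, the adversary could place $\Omega(d)$ eigenvalues just inside the learner's tolerance and push them all across it in one round.

**Theorem 1.** *Under Assumption 1, Algorithm 1 makes $K=O((1+\nu)\ell^3)$ gradient queries per round. With probability at least $1-1/T$,*
$$R_T^*\le\min\Big(\frac16\mathcal P_T^*,\;2\mathcal S_T^*\Big)+\frac1T.\tag{3}$$
*This holds even if $f_t$ depends on everything that happened before round $t$.*

The next theorem shows that the dependence on $\nu$ is optimal.

**Theorem 2.** *Let $1\le K\le c\nu$ and $\nu\le d$. For every randomized learner with $K$ queries per round, there is a fixed sequence of fewer than $d$ quadratic losses satisfying Assumption 1 such that, with probability at least $0.9$,*
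$$\mathcal P_T^*\le C,\qquad \mathcal S_T^*\le\frac{CK}{d},\qquad R_T^*\ge\frac{cd}{K}\,e^{c\nu/K}.$$
*Appending one self-concordant loss with $\delta_t=\nu_t=0$ makes the regret infinite with probability at least $0.9$.*

### 3.3 Deterministic Learners

A deterministic learner can recover the same guarantee, but it needs a larger budget.

**Theorem 3.** *Under Assumption 1, a deterministic learner attains (3) with $K=O(\ell\sqrt{d\nu}+\ell^2)$ gradient queries per round.*

**Theorem 4.** *Let $1\le K\le c\sqrt{d\nu}$ and $\nu\le d$. For every deterministic learner with $K$ queries per round, there is a sequence of fewer than $d$ quadratic losses satisfying Assumption 1 such that*
$$\mathcal P_T^*=2,\qquad \mathcal S_T^*=\frac4n,\qquad R_T^*\ge n,\qquad\text{where } n=\Theta\Big(\min\Big(\frac{d\nu}{K^2},\frac dK\Big)\Big).$$
*Appending one self-concordant loss with $\delta_t=\nu_t=0$ makes the regret infinite.*

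Repeating the last loss extends both lower bounds to longer horizons, which gives the following.

**Corollary 5.** *Let $T\ge\max(d,2)$. Under Assumption 1, the smallest positive budget $K$ that guarantees (3) with probability at least $1/2$ is $\widetilde\Theta(1+\nu)$. For deterministic learners it is $\widetilde\Theta(1+\sqrt{d\nu})$. The same thresholds apply if we only require finite regret.*

### 3.4 One Gradient per Round

Now suppose the learner sees only $\nabla f_t(x_t)$. A gradient difference then mixes curvature with the movement of the minimizer, and every probe costs regret. Our learner alternates at random between measuring the movement and probing at a somewhat larger scale. In this subsection and in Section 4.9, we redefine
$$W=2000\ell,\quad \gamma=\frac\eta{100},\quad \Theta=\gamma\mathbb N\cap\Big[\frac1{25},\frac18\Big],\quad n=\Big\lceil\frac{8\ell}\gamma\Big\rceil,\quad N=n|\Theta|,\quad \zeta=\frac1{1000n}.$$

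> **Algorithm 2: Online Single Quasi-Newton Update**
>
> Set $y=x_0^*$ and $Q=H_0^{-1/2}$. Time is divided into epochs of $N+2$ rounds. Epochs are grouped into blocks, and a block ends with its $W$-th search epoch. Set $\sigma=\zeta/T$ at the start of each block.
>
> In each epoch, write $g_t(z)=Q^\top\nabla f_t(y+Qz)$ and toss a fair coin to choose between steps 1 and 2.
>
> 1. *Listen.* Play $y$ for $N$ rounds. Let $D=\max_t\|g_t(0)\|$ over these rounds, and set $\sigma\leftarrow\max(\sigma,2D/\zeta)$.
> 2. *Search.* For each $\theta\in\Theta$ in decreasing order, draw $z$ uniformly from the ball of radius $\sigma$ and repeat the following for $n$ rounds.
>    - Play $y+Qz$ and compute $z'=(g_t(z)-z)/\theta$.
>    - If $\|z'\|\le\sigma$, set $z\leftarrow z'$.
>    - Otherwise, set $v=z/\|z\|$ and $w=z'/\|z'\|$, end the search, and play $y$ for the rest of the $N$ rounds.
>
>    After the $N$ rounds, correct $Q$ with $(v,w)$, using arbitrary unit vectors if these are undefined.
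> 3. *Descent.* In each of the last two rounds, play $y$ and set $y\leftarrow y-QQ^\top\nabla f_t(y)$.

**Theorem 6.** *Suppose the losses are fixed in advance, Assumption 1 holds, and $\delta_t,\nu_t\le c\ell^{-7}$ for all $t$. Algorithm 2 uses only $\nabla f_t(x_t)$ and $O(d^2)$ operations per round. With probability at least $1-1/T$,*
$$R_T^*\le C\ell^{11}\mathcal S_T^*+\frac1T .$$

Randomization is again necessary. For $T=d$ large, the instance of Theorem 4 with $K=1$ and $\nu=c\ell^{-7}$ satisfies these hypotheses.

## 4 Analysis

We use the following standard property of self-concordant functions (Nesterov, 2004, Theorems 4.1.5 and 4.1.6). If $r^2=(y-x)^\top\nabla^2f(x)(y-x)<1$, then $y$ is in the domain of $f$ and
$$(1-r)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\nabla^2f(x).\tag{4}$$
A difference of gradients equals an averaged Hessian times the displacement, so (4) also controls such differences. Note that $(1-r)^{-2}\le1+3r$ for $r\le0.1$. By Taylor's theorem,
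$$f_t(x)-f_t(x_t^*)\le\|x-x_t^*\|_t^2\quad\text{whenever }\|x-x_t^*\|_t\le1/4.\tag{5}$$

### 4.1 Proof of Theorem 1

For $H\succ0$, write $A=Q^\top HQ$ and $E=A-I$. Call a pair $(v,w)$, and the corresponding correction, *good* if $\|E\|\le1/20$ or $w^\top Ev\ge(1-\eta)\|E\|$.

For $h\in[1/20,2/5]$, fix an odd, nondecreasing, $C^1$ function $\psi_h$ that is $(2/\epsilon)$-Lipschitz, vanishes on $[0,h]$, and equals $1$ on $[h+\epsilon,\infty)$. Define
$$\Phi_h(A)=\sum_{i=1}^d\int_1^{\lambda_i(A)}\psi_h(s-1)\frac{ds}s .$$
Let $\omega_h(\lambda)$ be the distance from $\ln\lambda$ to the interval $[\ln(1-h),\ln(1+h)]$. Then
$$\sum_i\omega_{h+\epsilon}(\lambda_i(A))\le\Phi_h(A)\le\sum_i\omega_h(\lambda_i(A)).\tag{6}$$
We need three lemmas.

**Lemma 7.** *(a) Replacing $H$ by $H'$ changes $\Phi_h$ by at most $\rho(H,H')$, and any correction changes it by at most $2\eta$. (b) A good correction increases $\Phi_h$ by at most $\eta/30$. If $\|E\|\ge h+2\epsilon$, it decreases $\Phi_h$ by at least $\eta$.*

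**Lemma 8.** *Let $\eta W\ge1/20$. Starting from $A=I$, consider a sequence of corrections and changes of $H$, divided into blocks with $W$ corrections each. The last block may be unfinished. Suppose that in each block at most $W/100$ corrections are not good, and the changes of $H$ have total $\rho$-length at most $\eta W/100$. Then $\Phi_{1/10}(A)\le\eta W/5$ at all times.*

**Lemma 9.** *Suppose $\|\widehat E(v)-Ev\|\le\zeta\max(\|E\|,1/20)$ for all unit $v$. With probability at least $1-p$, Power returns $(v,w,r)$ such that $(v,w)$ is good, $\|E\|\ge0.37$ if $r>0.4$, and $\|E\|\le0.41$ if $r\le0.4$.*

We argue by induction, up to the first call of Power for which the conclusion of Lemma 9 fails. The hypothesis is that all earlier maintenance corrections were good for the matrix $H_s$ of their round, and that
$$\|x_t-x_t^*\|_t\le\delta_t+\frac1{200T}\le0.09 .\tag{7}$$
Treat each round as a block, consisting of the change from $H_{t-1}$ to $H_t$ and the maintenance corrections. Throughout round $t$, Lemma 8 gives
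$$\Phi_{1/10}(Q^\top H_tQ)\le\eta W/5\le21(1+\nu).\tag{8}$$

*Accuracy of the finite differences.* Let $H=\nabla^2f_t(\bar x)$. Suppose $\|A\|\le2e^{21(1+\nu)}$ and the base point of Power is within $\zeta/200$ of $\bar x$ in the norm of $H$. By the choice of $\tau$, every query is then within $\zeta/100$ of $\bar x$. By (4),
$$\|\widehat E(v)-Ev\|\le0.03\,\zeta\|A\|\le\zeta\max(\|E\|,1/20),$$
so Lemma 9 applies.

*Repair.* Take $\bar x=x_t$. By (4) and (7), $0.828H_t\preceq H\preceq1.208H_t$. Compare ordered eigenvalues in (6), using $1.208\cdot1.11<1.35$ and $0.828\cdot0.89>0.65$. This gives
$$\Phi_{0.35}(Q^\top HQ)\le\Phi_{1/10}(Q^\top H_tQ)\le\eta W/5 .$$
Each correction of $\widetilde Q$ lowers this potential by at least $\eta$. By (6), the required bound on $\|A\|$ therefore persists, and the loop ends after at most $W/5$ corrections. At that point $\|\widetilde Q^\top H\widetilde Q-I\|\le0.41$, so the spectrum of $\widetilde Q^\top H_t\widetilde Q$ lies in $[0.48,1.71]$.

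*Descent.* Put $e=\widetilde Q^{-1}(x-x_t^*)$. Initially $\|e\|\le0.13$, and this bound implies $\|x-x_t^*\|_t\le0.18$. One step replaces $e$ by $(I-\frac12\bar A)e$, where $\bar A$ is an averaged Hessian in these coordinates. By (4), its spectrum lies in $[0.32,2.6]$. Each step thus multiplies $\|e\|$ by at most $0.84$. Since $0.84^6<1/e$, we obtain
$$\|x_{t+1}-x_t^*\|_t\le e^{-\nu}\zeta/200 .$$
As $\|\cdot\|_{t+1}\le e^{\nu/2}\|\cdot\|_t$, this proves (7) for $t+1$.

*Maintenance.* Take $\bar x=x_t^*$. The last display, together with (6) and (8), shows that Lemma 9 applies to every call. This completes the induction.

There are at most $2WT$ calls, so the failure probability is at most $2WTp=1/T$. By (5) and (7), $R_T^*\le2\mathcal S_T^*+1/T$, and $\mathcal S_T^*\le\mathcal P_T^*/12$ gives (3). Finally, $W=O((1+\nu)\ell)$ and $n=O(\ell^2)$, which gives the query bound. ∎

### 4.2 Proof of Lemma 7

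For a matrix $X$, let $A(s)=e^{sX^\top}Ae^{sX}$ and $\Psi(s)=\psi_h(A(s)-I)$. Since $A'(s)=X^\top A(s)+A(s)X$, we have
$$\frac d{ds}\Phi_h(A(s))=2\operatorname{tr}(\Psi(s)X).\tag{9}$$
Because $\|\Psi(s)\|\le1$, the change over $s\in[0,1]$ is at most twice the trace norm of $X$. Taking $X=-\eta vw^\top$ gives the bound $2\eta$.

For a change of $H$, write $H'=H^{1/2}e^\Lambda H^{1/2}$, where $\Lambda$ has trace norm $\rho(H,H')$. Let $B=H^{1/2}QQ^\top H^{1/2}$. The matrices $Q^\top HQ$ and $Q^\top H'Q$ have the spectra of $B$ and $e^{\Lambda/2}Be^{\Lambda/2}$, respectively. Applying (9) to $B$ with $X=\Lambda/2$ proves (a).

For (b), take $X=-\eta vw^\top$. We first show that $\Psi(s)$ changes little. In an eigenbasis of $A(s)$, the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$\Psi'(s)_{ij}=q_{ij}(\lambda_iX_{ij}+\lambda_jX_{ji}),$$
where $q_{ij}$ is the divided difference of $\psi_h(\cdot-1)$ at $\lambda_i,\lambda_j$.

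We have $q_{ij}\max(\lambda_i,\lambda_j)\le6/\epsilon$. If the maximum is at most $3$, this follows from the Lipschitz bound. Otherwise, either both eigenvalues exceed $3/2$ and $q_{ij}=0$, or $q_{ij}\le4/\max(\lambda_i,\lambda_j)$. Hence $\|\Psi'(s)\|_F\le12\eta/\epsilon=0.012$. By (9), the correction changes $\Phi_h$ by at most
$$-2\eta\big(w^\top\psi_h(E)v-0.012\big).\tag{10}$$

If $\|E\|\le1/20$, then $\psi_h(E)=0$ and we are done. Otherwise, work in an eigenbasis of $E$, with eigenvalues $e_i$, and put $a_i=\operatorname{sign}(e_i)v_iw_i$. Then $\sum|a_i|\le1$ and $\sum|e_i|a_i\ge(1-\eta)\|E\|$. The positive and negative parts of the $a_i$ therefore satisfy
$$\sum a_i^+\ge1-\eta,\qquad\sum a_i^-\le\eta,\qquad\sum a_i^+\Big(1-\frac{|e_i|}{\|E\|}\Big)\le\eta .$$
Thus $w^\top\psi_h(E)v=\sum\psi_h(|e_i|)a_i\ge-\eta$.

If $\|E\|\ge h+2\epsilon$, every index with $|e_i|\le h+\epsilon$ has $1-|e_i|/\|E\|\ge\epsilon$. These indices carry positive mass at most $\eta/\epsilon$, so $w^\top\psi_h(E)v\ge1-2\eta-\eta/\epsilon\ge0.99$. Substituting the two estimates into (10) proves (b). ∎

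### 4.3 Proof of Lemma 8

Let $a=\eta W/15$ and $h_j=1/20+2j\epsilon$, so that $h_\ell=1/10$. By Lemma 7, over any part of a block each $\Phi_h$ increases by at most $\eta W(\frac1{30}+\frac2{100}+\frac1{100})\le a$.

Call a completed block *$j$-busy* if $\|E\|\ge h_{j+1}$ just before each of its corrections. In such a block, $\Phi_{h_j}$ decreases by at least $0.96\eta W\ge12a$. Let $M_j$ be the largest value of $\Phi_{h_j}$ at a block boundary.

A block that is not $0$-busy contains a moment when $\|E\|<h_1$. At that moment $\Phi_{h_0}\le3d\epsilon$ by (6). Every other completed block decreases $\Phi_{h_0}$. Hence $M_0\le3d\epsilon+a$.

A block that is not $j$-busy contains a moment when $\Phi_{h_{j+1}}=0$, so it ends with $\Phi_{h_{j+1}}\le a$. There can be at most $M_j/(12a)$ consecutive $j$-busy blocks, and each adds at most $a$ to $\Phi_{h_{j+1}}$. Therefore
$$M_{j+1}\le a+\frac{M_j}{12}.$$
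It follows that $M_\ell\le\frac{12}{11}a+3d\epsilon\,12^{-\ell}\le2a$, where we used $a\ge1/300$. Inside a block, $\Phi_{1/10}\le3a=\eta W/5$. ∎

### 4.4 Proof of Lemma 9

Let $\lambda=\|E\|$. We always have $r\le\lambda+\zeta\max(\lambda,1/20)$. This proves the assertion for $r>0.4$ and settles the case $\lambda\le1/20$.

Suppose $\lambda>1/20$. Let $u$ be a unit eigenvector with eigenvalue $\pm\lambda$, and put $\alpha_j=|u^\top v_j|$. With probability at least $1-p$, we have $\alpha_0\ge p/\sqrt d=4\zeta/\eta$. If every $r_j$ were at most $(1-\eta/2)\lambda$, induction would give
$$\alpha_{j+1}\ge\frac{\alpha_j-\zeta}{1-\eta/2}\ge\Big(1+\frac\eta4\Big)\alpha_j ,$$
and hence $\alpha_n>1$, which is impossible. So $r>(1-\eta/2)\lambda$, and $w^\top Ev\ge r-\zeta\lambda\ge(1-\eta)\lambda$. ∎

### 4.5 Proof of Theorem 2

Let $\Sigma=G^\top G$, where $G$ is a $(d+2)\times d$ standard Gaussian matrix. Write $\|x\|_\Sigma^2=x^\top\Sigma x$.

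**Lemma 10.** *Let $d\ge100$ and $b\ne0$. Suppose an algorithm adaptively multiplies $\Sigma$ by at most $d/2$ vectors, which span a subspace $V$. Then $\mathcal E=\min_{x\in V}\|x-\Sigma^{-1}b\|_\Sigma^2$ satisfies $\mathbb E[1/\mathcal E]\le3e^8/\|b\|^2$.*

Fix a vector $b$ whose norm $\beta$ is a large absolute constant. Let $u=\Sigma^{-1}b$ and $m=\lfloor d/(16K)\rfloor$. Starting from $x_0^*=0$ and $H_0=dI$, use three phases. In round $j=1,\dots,m$ of each phase, the loss is:

1. $\frac12x^\top\big((1-s_j)dI+s_j\Sigma\big)x$, where $s_j=1-(1-j/m)^4$;
2. $\frac12x^\top\Sigma x-\frac jm b^\top x$;
3. $e^{j\nu/d}\big(\frac12x^\top\Sigma x-b^\top x\big)$.

*Curvature drift.* The drift is $0$ in the second phase and $\nu$ in the third. For the first, let $\xi_i$ be the eigenvalues of $\Sigma/d$ and put $Z=\sum_{\xi_i\le1}\xi_i^{-1/4}+\sum_i\xi_i$. Since $1-s+s\xi\ge\max(1-s,\xi)$ for $\xi\le1$, we have
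$$\sum_i\Big|\frac d{ds}\ln(1-s+s\xi_i)\Big|\le(1-s)^{-3/4}Z .$$
Integration gives $\nu_t\le4Z/m$.

To bound $Z$, add $k$ Gaussian rows to $G$, obtaining $\Sigma_k$ with $\mathbb E\Sigma_k^{-1}=I/(k+1)$. By interlacing, with $k=\lfloor d\sqrt s\rfloor$,
$$\mathbb E\,\#\{i:\xi_i\le s\}\le k+\frac{sd^2}{k+1}\le2d\sqrt s .$$
Thus $\mathbb EZ\le d+\int_1^\infty2d\,y^{-2}dy+(d+2)\le5d$. With probability at least $0.99$, the first phase therefore has $\nu_t\le2000d/m\le\nu$, provided $c$ is small.

*Path-length.* Since $\mathbb E\|u\|_\Sigma^2=\beta^2$, we have $\|u\|_\Sigma\le10\beta$ with probability at least $0.99$. The minimizer moves only in the second phase. On this event, $\delta_t\le10\beta/m\le1/12$, $\mathcal P_T^*\le10\beta$, and $\mathcal S_T^*\le100\beta^2/m$.

*Regret.* One product with $\Sigma$ answers any query. Count each decision as a further product, including the decision in round $3m+1$. The total is at most $(3m+1)(K+1)\le d/2$. For large enough $\beta$, Lemma 10 gives $\mathcal E\ge2$ with probability at least $0.99$. Every decision then satisfies $\|x_t-u\|_\Sigma^2\ge2$, and the third phase contributes regret at least
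$$\sum_{j=1}^me^{j\nu/d}\ge m\,e^{m\nu/(2d)} .$$

In round $3m+1$, use the loss
$$-\ln\Big(1-\frac12(x-u)^\top H(x-u)\Big),\tag{11}$$
where $H$ is the last Hessian. This loss is self-concordant, with minimizer $u$ and Hessian $H$ at $u$. Its domain excludes the learner's decision.

All three events hold together with probability at least $0.97$. The first two depend only on $\Sigma$, so averaging yields a fixed admissible $\Sigma$ with the stated properties. ∎

### 4.6 Proof of Lemma 10

We may assume that the queries are orthonormal. Split the coordinates into the span of the queries so far and its orthogonal complement, of dimension $q$. Set
$$\Gamma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad r=b_2-\Sigma_{21}\Sigma_{11}^{-1}b_1 .$$
Block inversion shows that the current value of $\mathcal E$ is $r^\top\Gamma^{-1}r$. The vector $r$ is determined by the transcript.

We claim that, given the transcript, $\Gamma$ is a $q\times q$ Wishart matrix with $q+2$ degrees of freedom. This is true initially. The next query is equivalent to multiplying $\Gamma$ by a unit vector, which we take to be the first coordinate vector by rotation invariance. Bartlett's decomposition gives
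$$\Gamma=\begin{pmatrix}a&\sqrt a\,g^\top\\ \sqrt a\,g&\Gamma'+gg^\top\end{pmatrix}.$$
Here $a\sim\chi^2_{q+2}$, $g\sim N(0,I_{q-1})$, and the Wishart matrix $\Gamma'$ with $q+1$ degrees of freedom are independent. The query reveals $a$ and $g$, and the new Schur complement is $\Gamma'$. This proves the claim.

Writing $r=(r_1,r_\perp)$, the new residual is $r'=r_\perp-r_1g/\sqrt a$. To control it, we use the bound $\mathbb E[1/\chi_k^2(\lambda)]\le1/(k-4+\lambda)$ for a noncentral chi-square variable with $k>4$.

To verify this bound, let $Y$ be Poisson with mean $\lambda/2$, and let $F(y)=1/(k-4+2y)$. The left side equals $\mathbb EF(Y+1)$, and
$$1=\mathbb E[(k-4+2Y)F(Y)]=(k-4)\mathbb EF(Y)+\lambda\,\mathbb EF(Y+1)\ge(k-4+\lambda)\mathbb EF(Y+1).$$

Apply the bound conditionally on $a$, and then apply Jensen's inequality to the resulting concave function of $a$:
$$\mathbb E\|r'\|^{-2}\le\mathbb E\frac1{(q-5)r_1^2/a+\|r_\perp\|^2}\le\frac{q+2}{q-5}\|r\|^{-2}.$$
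There are at most $d/2$ steps, each with $q\ge d/2$, so the final residual satisfies $\mathbb E\|r\|^{-2}\le e^8\|b\|^{-2}$. Given the final transcript, $\|r\|^2/(r^\top\Gamma^{-1}r)$ has distribution $\chi_3^2$, whose mean is $3$. ∎

### 4.7 Proof of Theorem 3

The learner rebuilds its preconditioner by the conjugate direction method, spread over many rounds. The key point is that this method is stable in the metric $\rho$.

Let $G_1,\dots,G_d$ be positive definite and let $V_0=\mathbb R^d$. At step $j$ of a *sweep*, choose a nonzero $q_j\in V_{j-1}$, obtain $G_jq_j$, and rescale so that $q_j^\top G_jq_j=1$. Set $V_j=\{x\in V_{j-1}:x^\top G_jq_j=0\}$. We claim that $Q=[q_1,\dots,q_d]$ satisfies
$$\rho\big((QQ^\top)^{-1},G_1\big)\le\sum_{j<d}\rho(G_j,G_{j+1}).\tag{12}$$

Let $B_j(G)$ be the quadratic form that agrees with $G$ on $V_j$ and makes $q_1,\dots,q_j$ orthonormal and orthogonal to $V_j$. Then $B_0(G_1)=G_1$, $B_j(G_j)=B_{j-1}(G_j)$, and $B_d=(QQ^\top)^{-1}$. By interlacing, restricting two forms to a subspace does not increase $\rho$. Hence $\rho(B_j(G_j),B_j(G_{j+1}))\le\rho(G_j,G_{j+1})$, and the triangle inequality gives (12).

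*Maintaining the preconditioner.* Set
$$m=\lceil\sqrt{d/\nu}\rceil,\qquad U=3m\nu+2,\qquad r_0=e^{-\nu}/(200d^2T).$$
We maintain $\rho((QQ^\top)^{-1},H_t)\le U$, starting from $x_1=x_0^*$ and $Q=H_0^{-1/2}$.

In round $t$, the learner first finds $x_{t+1}$ with $\|x_{t+1}-x_t^*\|_t\le r_0$, as described below. It then performs $\lceil d/m\rceil$ steps of the current sweep by finite differences at $x_{t+1}$. The invariant lets it choose increments of local norm at most $r_0$.

By (4), each finite difference is an exact product with an averaged Hessian $G_j$ satisfying $\rho(G_j,H_t)\le1/(40d)$. A sweep lasts at most $m$ rounds, and its output serves as $Q$ during the next sweep. By (12), that output stays within distance $(m\nu+1)+(2m\nu+1)=U$ of $H_t$ while it is in use.

*Finding $x_{t+1}$.* Apply Newton's method from $x_t$. If $r=\|x-x_t^*\|_t\le0.09$, then (4) bounds the error after an exact step by $((1-r)^{-4}-1)r\le6r^2$. Thus $O(\ln\ln(1/r_0))=O(\ell)$ steps suffice if each is computed to error $r_0/2$.

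It remains to solve a system with matrix $A=Q^\top\nabla^2f_t(x)Q$. We use the classical polynomial for outlying eigenvalues (Axelsson and Lindskog, 1986). Let $\mathcal O$ index the eigenvalues of $A$ outside $[1/2,2]$. By (4) and the invariant, $|\mathcal O|\le2U$ and $\sum_{i\in\mathcal O}|\ln\lambda_i|\le2U$. Therefore
$$\pi(s)=(1-s/2)^k\prod_{i\in\mathcal O}(1-s/\lambda_i)$$
satisfies $\pi(0)=1$ and $\|\pi(A)\|\le e^{4U}(3/4)^k$. Degree $O(U+\ell)$ suffices to make this at most $\xi=r_0e^{-U}/100$.

Run GMRES (Saad and Schultz, 1986), which minimizes the residual over the Krylov space, for this many steps using finite differences. Its query vectors are orthonormal. The answers are therefore exact products with a matrix $\widehat A$ whose distance from $A$ is at most $\sqrt d$ times the largest error of one product. The relative residual for $\widehat A$ is at most $\|\pi(\widehat A)\|$.

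The norms of $A^{\pm1}$, and the degree and coefficients of $\pi$, are bounded in terms of $U$ and $\ell$. By (4), a small enough increment, depending only on $d,\nu,T$, thus makes the true relative residual at most $3\xi$. Since $A$ has condition number at most $2e^{2U}$, the Newton step has error at most $r_0/2$.

This establishes (7) in every round, and hence (3). The number of queries per round is $O(d/m+\ell(U+\ell))=O(\ell\sqrt{d\nu}+\ell^2)$. ∎

### 4.8 Proof of Theorem 4

Set
$$m=\Big\lfloor\frac d{4K}\Big\rfloor,\qquad n=\Big\lfloor\frac{\min(m\nu/2,\,d/4)}{12K}\Big\rfloor,\qquad k=12Kn .$$
For small $c$ we have $n\ge24$. Define a tridiagonal matrix $M$ by
$$z^\top Mz=\sum_{i<k}(z_i-z_{i+1})^2+z_k^2 .$$
It has determinant $1$ and trace below $2k$. Since $|\ln s|\le s-\ln s$, we get $\rho(I,M)\le2k$.

For a matrix $U=[u_1,\dots,u_k]$ with orthonormal columns, let $H(s)=I+U(M^s-I)U^\top$ and $H=H(1)$. Start from $x_0^*=0$ and $H_0=I$, put $\beta=2/\sqrt k$, and use the losses
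$$\tfrac12x^\top H(j/m)x\quad(j=1,\dots,m),$$
followed by
$$\tfrac12x^\top Hx-\min(j/n,1)\,\beta u_1^\top x\quad(j=1,\dots,2n).$$
The curvature drift is at most $2k/m\le\nu$. The final minimizer is $u=\beta\sum_i(k+1-i)u_i$, and $u^\top Hu=4$. Thus $\delta_t\le2/n\le1/12$, $\mathcal P_T^*=2$, and $\mathcal S_T^*=4/n$.

We choose $U$ by simulating the learner, counting decisions as queries. In the first $m$ rounds, answer as if the Hessian were $I$, and require every $u_i$ to be orthogonal to these at most $d/2$ points.

There are at most $(2n+1)(K+1)\le k/2$ later points, including the decision in one extra round. Choose $u_i$ orthogonal also to $u_1,\dots,u_{i-1}$ and to the first $i-1$ later points. This is possible because $k\le d/4$. Since $M$ is tridiagonal, the answer at the $j$-th later point depends only on $u_1,\dots,u_{j+1}$. The simulation is therefore consistent with the final choice of $U$.

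Every decision is orthogonal to $u_i$ for all $i>k/2$. The last $k/2$ squares in the definition of $M$ then give $(x_t-u)^\top H(x_t-u)\ge\beta^2k/2=2$. Each of the last $n$ rounds has regret at least $1$, and appending (11) makes the regret infinite. ∎

### 4.9 Proof of Theorem 6

We have $n=O(\ell^2)$ and $N=O(\ell^3)$, so we may assume $\delta_t,\nu_t\le\zeta^2/(80N)$. Complete the last epoch by repeating $f_T$.

In every epoch, including search epochs, define $D=\max_t\|g_t(0)\|$ over its first $N$ rounds. Call the epoch *calm* if $D\le\zeta\sigma$ at its start. Since the losses are fixed in advance, calmness is determined before the coin is tossed.

We work up to the first of the following failures:

1. a calm search returns a pair that is not good for the current $H_t$;
2. a block contains more than $20\ell$ searches that are not calm;
3. a block lasts more than $4W$ epochs.

Until then, Lemma 8 applies with $\eta W=1/20$. By (6),
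$$\|Q^\top H_tQ-I\|\le1/8 .\tag{13}$$

*Regret.* Let $e_k$ be the error of $y$ at the start of epoch $k$, measured from the preceding round's minimizer in that round's norm. Let $p_k$ be the sum of $\delta_t$ over the epoch.

By (4) and (13), a descent step at least halves any error below $0.1$. The changes of norm during an epoch contribute a total factor of at most $2$. Thus $\|y-x_t^*\|_t\le b_k:=2(e_k+p_k)$ throughout the epoch, and $e_{k+1}\le e_k/2+2p_k$. Since $e_1=0$, induction gives
$$b_k\le10\max_jp_j\le\zeta^2/4,\qquad\sum_kb_k^2\le100\sum_kp_k^2\le200N\mathcal S_T^* .$$

Also $D\le2b_k$. Hence $\sigma\le\zeta$, and within each block
$$\sigma^2\le\frac{\zeta^2}{T^2}+\frac{16}{\zeta^2}\sum_{k\text{ in the block}}b_k^2 .$$
By (5), a round of epoch $k$ has regret at most $2b_k^2+3\sigma^2$. A block has at most $8WN$ rounds, so
$$R_T^*\le\frac1T+O(WN^2\zeta^{-2})\,\mathcal S_T^*=\frac1T+O(\ell^{11})\,\mathcal S_T^* .$$

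*The first failure.* Consider a calm search. Let $A=Q^\top H_tQ$ at the time of its correction, and put $E=A-I$ and $\lambda=\|E\|$. We may assume $\lambda>1/20$. By (4), (13), and the bounds on $b_k$, $\sigma$ and $\nu_t$, the Jacobian of every $g_t$ in the search is within $7\zeta$ of $A$ on the ball $\|z\|\le\sigma$. On this ball, calmness gives
$$\|g_t(z)-z-Ez\|\le8\zeta\sigma .$$

If the search ends at a value $\theta$, then
$$\theta\sigma<w^\top(g_t(z)-z)\le\|z\|\,w^\top Ev+8\zeta\sigma,$$
so $w^\top Ev\ge\theta-8\zeta$. Choose $\theta^*\in\Theta\cap[\lambda-2\gamma,\lambda-\gamma]$. Since $2\gamma+8\zeta\le\eta/20$, a search that ends at some $\theta\ge\theta^*$ returns a good pair.

It remains to bound the probability that the trajectory for $\theta^*$ stays in the ball for all $n$ steps. Its rounds are predetermined, so its update maps do not depend on its random start. Let $u$ be a unit eigenvector of $E$ with eigenvalue $\pm\lambda$, and suppose two starting points that differ by $su$ both stay in the ball. Their final difference is
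$$(\theta^*)^{-n}(E+\Delta_n)\cdots(E+\Delta_1)\,su,\qquad\|\Delta_j\|\le7\zeta .$$
The matrix product differs from $E^n$ by at most $(\lambda+7\zeta)^n-\lambda^n\le\lambda^n/2$. The final difference has norm at most $2\sigma$, so
$$|s|\le4\sigma(1+\gamma)^{-n}\le4\sigma e^{-4\ell}.$$
The starting points that stay in the ball thus occupy at most this length on each line parallel to $u$. By Fubini's theorem, their probability is at most $4de^{-4\ell}$.

*The other failures.* Listening in an epoch that is not calm at least doubles $\sigma$. This happens at most $\log_2T\le2\ell$ times per block. The second failure therefore requires at most $2\ell$ listening epochs among the block's first $20\ell$ epochs that are not calm. By Hoeffding's inequality, this has probability at most $e^{-6\ell}$. Likewise, the third failure has probability at most $e^{-W/2}$ per block.

A union bound over at most $T$ epochs and blocks gives total failure probability at most $1/T$. ∎

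## 5 Conclusion and Future Work

For self-concordant losses, the number of gradients per round decides between the regret of the Newton method and infinite regret. We located the threshold at $\widetilde\Theta(1+\nu)$ for randomized learners and at $\widetilde\Theta(1+\sqrt{d\nu})$ for deterministic ones. Under slow drift, one gradient per round gives a squared path-length bound with no condition number.

The logarithmic factors remain open, and our constants are far from practical. The algorithms for Theorems 1 and 3 also use very small finite differences, so noisy gradients call for a separate analysis. Two further questions are whether the coefficient in Theorem 6 can be made absolute, and whether the results extend to arbitrary comparator sequences.

## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.
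- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
- M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- T.-J. Chang and S. Shahrampour. On online optimization: Dynamic regret analysis of strongly convex and smooth problems. *AAAI*, 2021. arXiv:2006.03912.
- P. Dharangutte and C. Musco. Dynamic trace estimation. *NeurIPS*, 2021.
- P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- J. Dunagan and N. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. *STOC*, 2007.
- H. Hadiji, S. Sachs, and C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.
- R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.
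- C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 1992.
- L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *Journal of Optimization Theory and Applications*, 2021. arXiv:2003.02400.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. *CDC*, 2016.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 2021.
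- Y. Saad and M. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, 1986.
- A. Vladu. Interior point methods with a gradient oracle. *STOC*, 2023.
- L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. *NIPS*, 2017.
- P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. *L4DC*, 2021. arXiv:2006.05876.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
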